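# The expressive power of SPARQL 1.1 and query rewriting modulo OWL 2 profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SPARQL query can be answered modulo RDF Schema by rewriting it into a path query that reads the schema from the queried graph. This technique is known to extend to most of OWL 2 QL. It has been thought to stop there, because path queries are in NL while the other OWL 2 profiles are P-hard. We determine how far rewriting goes when the target is the standard language itself.

We consider SPARQL 1.1 without implementation limits and with a backtracking semantics for its regular expressions. We prove that the generic queries it expresses, i.e., those invariant under renaming of terms, are exactly those in P^NP. Without `REPLACE` it expresses exactly those in Θ₂ᵖ, and two further restrictions give exactly NL. This holds on all RDF graphs, blank nodes included, and the constructions use no property path.

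Datatype reasoning aside, one fixed SPARQL query therefore computes the OWL 2 RL closure of every graph, and instance and subclass queries modulo OWL 2 EL have rewritings that do not depend on the ontology. These rewritings run in polynomial time under bottom-up evaluation with a backtracking matcher.

**Keywords:** RDF – SPARQL – OWL 2 – Entailment regime – Query rewriting – Regular expression – Descriptive complexity.

## 1 Introduction

RDF data usually comes with a schema or an ontology, and queries should take it into account. The client of a SPARQL endpoint cannot saturate the graph or install a reasoner. Its only option is to send a different query.

Alkhateeb and Euzenat [3] compare three path languages in which this can be done for RDF Schema: PSPARQL, nSPARQL [20] and CPSPARQL. Their rewritings are *schema-agnostic*: the schema is part of the graph, and the rewritten query does not depend on it. They close by asking how to proceed for fragments of OWL 2.

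Bischof, Krötzsch, Polleres and Rudolph [6] gave such a rewriting into SPARQL 1.1 for OWL 2 QL without symmetric properties. A simple argument suggests that little more can be done. A fixed query made of joins, negation and property paths is evaluated in NL, whereas reasoning in OWL 2 RL and OWL 2 EL is P-hard.

That argument is correct for those operators, but we show that its conclusion fails for the standard. A SPARQL 1.1 query can number the nodes of a graph, translate the graph into a text and a regular expression, and match one against the other in a filter. Under the conventions of Section 2, we prove that:

- the generic queries expressible in SPARQL 1.1 are exactly those in P^NP, and restricting regular expressions gives exactly Θ₂ᵖ and exactly NL (Theorem 1);
- every generic query in P is expressed by a SPARQL query that bottom-up evaluation with a backtracking matcher executes in polynomial time (Theorem 2);
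- datatype reasoning aside, instance and subclass queries have schema-agnostic rewritings modulo each OWL 2 profile, but not modulo OWL 2 DL (Section 6).

Theorem 1 thus settles the existence of rewritings for every generic entailment regime: it depends only on the complexity of reasoning.

The hardness of matching is classical [2, 14], and we reuse it. The work lies in producing the instance from an arbitrary graph within one query. Three obstacles arise. Blank nodes can be neither printed nor compared for order. A subquery cannot be named and used twice. Finally, `GROUP_CONCAT` concatenates in an unspecified order.

**Outline.** Section 2 fixes the language, and Section 3 states the main theorems. Section 4 turns graphs into strings, and Section 5 computes answers from these strings. Section 6 applies the results to RDFS and OWL 2. We then discuss related work (Section 7) and conclude (Section 8). Proofs are in the appendix.

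## 2 Querying RDF with SPARQL 1.1

### 2.1 SPARQL semantics

An RDF graph G is a finite set of triples over IRIs, blank nodes and literals. We write voc(G) for the set of terms occurring in G.

By SPARQL we mean the language of the recommendation [23], with two conventions.

**(S1)** A query is evaluated on one graph, under simple entailment, bottom-up as in Section 18 of [23]. It uses neither `SERVICE` nor extension functions. There is no implementation limit on strings, integers, capturing groups or fresh identifiers.

**(S2)** Regular expressions are matched by backtracking from left to right. Earlier alternatives are tried first, and greedy quantifiers first try to repeat. A repetition stops after an iteration that matches the empty string.

The standard leaves some choices open, such as the order of `GROUP_CONCAT` and the values of `STRUUID()`, which returns a different string at each call. An *execution* is one way of making these choices. Our queries are correct in every execution.

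### 2.2 Regular expressions

To avoid confusion with path expressions, we call the regular expressions of filters *regexes*. Their syntax is that of XPath [24]. Parenthesised groups are numbered from left to right. The back-reference `\g` matches the string captured by an earlier group g, and g may have several digits.

`REGEX(w,e)` tests whether e matches in w. `REPLACE(w,e,r)` replaces the successive non-overlapping matches by r, in which `$g` denotes the string captured by group g. All arguments may be computed by the query. The other built-in functions are computable in polynomial time.

A regex is *plain* if it has no back-reference and no counted repetition. A query is *light* if it does not use `REPLACE` and all its functions other than `REGEX` are computable in logarithmic space. Comparisons, sums, products, `CONCAT` and `CONTAINS` are such functions.

### 2.3 Generic queries

Let C be a finite set of at least two IRIs or literals, for instance the reserved vocabulary of a regime together with the constants of a query. The *nodes* of G are the elements of voc(G) ∪ C. A *renaming* is a permutation of the RDF terms that fixes C pointwise and preserves the three kinds of term.

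**Definition 1 (Generic query).** Let 𝒦 be a class of RDF graphs closed under renamings. A k-ary *generic query* q on 𝒦 assigns to each G ∈ 𝒦 a set q(G) of k-tuples of nodes, such that q(π(G)) = π(q(G)) for every renaming π. A SPARQL query *expresses* q if every execution on every G ∈ 𝒦 returns exactly q(G).

**Definition 2 (Numbered graph).** Let G have n nodes, let ā be a tuple of nodes, and let ρ be a bijection from the nodes to [n] = {0,…,n−1}. The *numbered graph* ρ(G,ā) is the ordered structure on [n] with the following components: the images under ρ of the triples, of the blank nodes and of the literals, and the distinguished elements ρ(ā) and ρ(c) for c ∈ C.

We say that q *is in* a complexity class if some problem of this class accepts ρ(G,ā) exactly when ā ∈ q(G), for all G ∈ 𝒦, ā and ρ. The class Θ₂ᵖ consists of the problems solvable in polynomial time with one round of parallel queries to an NP oracle.

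## 3 The expressiveness of SPARQL 1.1

**Theorem 1 (Expressive power).** Under (S1) and (S2), the following hold for every generic query q.

1. q is expressed by a SPARQL query if and only if it is in P^NP.
2. q is expressed by a SPARQL query without `REPLACE` if and only if it is in Θ₂ᵖ.
3. q is expressed by a light query that only computes plain regexes if and only if it is in NL. The same holds for light queries whose regexes are constants, possibly with back-references.

In each case, the query can be chosen without property paths.

Backtracking may take exponential time on the regexes used in Theorem 1. For tractable queries, this can be avoided.

**Theorem 2 (Polynomial evaluation).** Under (S1) and (S2), every generic query in P is expressed by a SPARQL query without property paths whose bottom-up evaluation, with a backtracking matcher, takes time polynomial in the size of the graph.

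## 4 From graphs to strings

A *listing* of a numbered graph is a concatenation of the following tokens, in any order and possibly with repetitions:

- `<i,j,l>` for each triple (i,j,l);
- `<i,B>` for each blank node i;
- `<i,L>` for each literal i.

Numbers are written in decimal.

`STRUUID()` can give a name to each node, but two copies of the naming subquery would give different names. We therefore use one copy and distribute its values by aggregation.

**Lemma 1 (Numbering).** There is a subquery Num(?i) whose solutions are 0,…,n−1, once each. For each k, there is a subquery Input with the following property. In every execution there is a bijection ρ such that Input has exactly one solution for each k-tuple ā of nodes. This solution consists of ā, the elements of C, their numbers under ρ, and a listing D of ρ(G,ā).

For the same reason, the remainder of the query may contain Input only once. The next definition describes what can be computed under this constraint.

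**Definition 3 (Aggregate term).** *Aggregate terms* are given by the grammar

t ::= variable | constant | f(t,…,t) | let z = t in t | Sum_i t | Cat_i t,

where f is a built-in function or operator. The variable i ranges over [n]. Sum adds the n values of t, and Cat concatenates them in an unspecified order.

**Lemma 2 (Evaluation of aggregate terms).** Let P be a graph pattern whose solutions are pairwise distinct and all bind the same nonempty set of variables. Let t be an aggregate term over these variables that raises no error. There is a graph pattern, containing P once, whose solutions are those of P, each extended with a value of t.

The number n is the value of Sum_i 1. We read a tuple of d variables as a number in base n, so Sum and Cat may range over the numbers below any fixed power N = n^d. Since n ≥ 2, these powers exceed any given polynomial.

Inside a displayed string, `{t}` stands for the value of t, cast to a string. Braces never occur literally, and juxtaposition denotes `CONCAT`. We display the contents of strings, without the escaping needed in SPARQL source text.

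## 5 From strings to answers

**Definition 4 (Definable property).** A property of a numbered graph and a tuple of elements of [n] is *definable* if some Boolean aggregate term computes it from D, the distinguished elements and this tuple. The result must be correct for every listing D and every order of the concatenations.

### 5.1 Reachability

**Proposition 1 (NL).** Every property in NL is definable with plain regexes. It is also definable with a single constant regex. In both cases, only light queries are needed.

**Example 1 (Reachability).** Consider the edges (0,1) and (1,2). Node 2 is reachable from node 0, and accordingly the text on the first line matches the regex on the second.

```
0><0,0><1,1><2,2><0,0><1,1><2,2><0,0><1,1><2,2><2,
^(x|0>.*<1,|1>.*<2,)*$
```

Each iteration stops in the middle of a marker. The next iteration must then use an edge leaving the corresponding node.

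### 5.2 Satisfiability

**Proposition 2 (Θ₂ᵖ and P^NP).** Every property in Θ₂ᵖ is definable without `REPLACE`. Every property in P^NP is definable.

**Example 2 (Satisfiability).** The formula (X₀ ∨ X₁ ∨ X₁) ∧ (¬X₀ ∨ ¬X₀ ∨ ¬X₁) is encoded as follows.

```
a;a;aaa;aaa;
^(a?)(a?);(a?)(a?);\1\3\3a?a?;\2\2\4a?a?;$
```

There is one group per literal, and it captures `a` when the literal is true. The pieces containing groups are identical, and the clause pieces may be permuted. Hence the order of `GROUP_CONCAT` does not matter.

### 5.3 Deterministic computations

To avoid exponential backtracking, each group must be determined by the preceding ones. The order of the pieces then matters, so we first recover control over it.

**Lemma 3 (Ordered concatenation).** Let s(i) be an aggregate term whose values do not depend on the execution and contain none of the characters `< > # = : ! \ $`. Then s(0)s(1)…s(N−1) is the value of an aggregate term. The additional regexes are constants, matched by backtracking in polynomial time.

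**Proposition 3 (P).** Every property in P is definable by a term all of whose regexes are matched by backtracking in polynomial time.

## 6 SPARQL queries modulo RDFS and OWL 2

An entailment regime associates with a basic graph pattern the query that returns its answers modulo the regime. A *rewriting* of the pattern is a SPARQL query expressing that query. Unless stated otherwise, the ontology is part of the graph, so rewritings are schema-agnostic. Rewritings of basic graph patterns extend through `AND`, `UNION`, `OPT` and `FILTER` by the induction lemma of [3].

We keep (S1) and (S2). We leave out datatype reasoning, which is not generic.

**Corollary 1 (Rule-based regimes).** For every Datalog program over triples, one fixed SPARQL query returns the closure of any RDF graph, in polynomial time in the sense of Theorem 2. This applies to the RDFS rules of [3, Table 2], with no restriction on the use of the reserved vocabulary. It also applies to the OWL 2 RL/RDF rules other than the datatype rules.

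Replacing each triple pattern by a copy of this query gives a rewriting of linear size.

**Corollary 2 (Direct semantics).**

1. Consider the graphs that are the RDF translation of a datatype-free ontology in OWL 2 EL, QL or RL. Every basic graph pattern made of class assertions, property assertions and subclass axioms over names and variables has a rewriting, which is polynomial in the sense of Theorem 2. Variables range over names.
2. Fix a SHIQ terminology, and consider graphs of assertions. The certain answers of any conjunctive query are expressed by a SPARQL query without `REPLACE`.

**Corollary 3 (Limits of rewriting).** For each of the following cases, some single triple pattern has no rewriting.

1. The regime is OWL 2 EL or RL, the rewriting is restricted as in Theorem 1(3), and NL ≠ P.
2. The regime is ALC, and P^NP ≠ EXPTIME.
3. The regime is OWL 2 DL.

The path languages compared in [3] all fit in the smallest fragment.

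**Corollary 4 (Paths).** Consider a PSPARQL, nSPARQL or CPSPARQL triple pattern whose filters only test identity of terms, with variables ranging over nodes. It is expressed by a light query with no property path and one constant regex.

## 7 Related work

The closest work is that of Bischof et al. [6], which extends the approach of [3, 20] to OWL 2 QL using property paths. Their queries are far more practical than ours. Theorem 1(3) confirms the NL barrier for a large fragment of the language, and the other two parts determine what lies beyond it.

A separate line of work rewrites queries modulo a *fixed* ontology into navigational languages. Lutz and Sabellek [19] classify EL queries by complexity and by rewritability into linear Datalog. Recent papers identify Horn ontologies that can be rewritten into GQL [8, 18]. Their target languages are within NL.

The core of SPARQL is equivalent to relational algebra [4]. Kaminski, Kostylev and Cuenca Grau [15] study subqueries, assignment and aggregation. Aggregation alone does not express reachability when nodes can only be tested for equality [11], a hypothesis that Lemma 1 removes. Recursion has been added to SPARQL by a new operator [21] and by an extension function [5]; we add nothing to the language. Gheerbrant, Libkin and Rogova [9] observe a related phenomenon in Cypher, where list processing expresses intractable problems. We know of no earlier exact characterisation for SPARQL 1.1 with its string functions.

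Several ingredients are borrowed. Matching is NL-complete for ordinary regular expressions [14] and NP-complete with back-references [2]. Our encodings are variants of such reductions, arranged to be insensitive to order. Using nondeterminism to order a database is due to Abiteboul, Simon and Vianu [1]. Stewart [22] characterised Θ₂ᵖ by logics with an operator for an NP-complete problem.

## 8 Conclusion

Under (S1) and (S2), a generic query modulo an entailment regime can be delegated to a SPARQL 1.1 endpoint exactly when it is in P^NP. Datatypes aside, this covers instance and subclass queries for the three OWL 2 profiles, and it excludes OWL 2 DL.

These are results about expressiveness. We have not implemented the rewritings, and the polynomials in Theorem 2 have high degree. Actual engines may also limit the size of regexes or depart from bottom-up evaluation of `STRUUID()`. It remains to be seen whether rewritings tailored to one profile can be made efficient.

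## Appendix A. Proofs

### A.1 Numbering

*Proof of Lemma 1.* Let C = {c₁,…,c_m}. The following subquery Node(?x) returns each node once.

```
SELECT DISTINCT ?x WHERE {
  {?x ?a ?b} UNION {?a ?x ?b} UNION {?a ?b ?x}
  UNION {VALUES ?x {c1 ... cm}} }
```

Let R be a subquery with variables ?y and ?v that has exactly one solution (y, v(y)) for each node y. Suppose that the values v(y) are all strings or all natural numbers, and let z be the empty string or 0 accordingly. Define Share_h(R) as follows.

```
SELECT ?x1 ... ?xh
       (MAX(IF(sameTerm(?y,?x1),?v,z)) AS ?v1) ...
       (MAX(IF(sameTerm(?y,?xh),?v,z)) AS ?vh)
WHERE { {R} {Node(?x1)} ... {Node(?xh)} }
GROUP BY ?x1 ... ?xh
```

In the group of (x₁,…,x_h), the j-th aggregate receives v(x_j) once and the least value z otherwise. So the solutions are the tuples (x₁,…,x_h, v(x₁),…,v(x_h)), all with the same function v.

Define Name and Rank by the following two subqueries.

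```
SELECT ?y (STRUUID() AS ?v) WHERE { Node(?y) }

SELECT (?x1 AS ?y) (SUM(IF(?v2 < ?v1, 1, 0)) AS ?v)
WHERE { Share_2(Name) } GROUP BY ?x1
```

The names are distinct and strings are totally ordered. Hence Rank returns the graph of a bijection ρ from the nodes to [n]. Its projection on ?v is [n], whatever ρ is. This projection is Num.

For Input, start from Share_{k+m+3}(Rank), and call its node variables x̄, ȳ, ?s, ?p, ?o. Keep the solutions in which ȳ is (c₁,…,c_m), and add

```
OPTIONAL { ?s ?p ?o BIND(1 AS ?t) }
```

In each solution, form the string consisting of the token for (ρ(s),ρ(p),ρ(o)) if ?t is bound, followed by the token for the kind of s if s is a blank node or a literal. Group by x̄, ȳ and their numbers, and apply `GROUP_CONCAT` with the empty separator. The result is a listing. Rank occurs once, so ρ is the same throughout. ∎

*Proof of Lemma 2.* We use induction on t, for all P. Variables and constants are handled by `BIND`.

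For f(t₁,…,t_r), extend P successively with the values of t₁,…,t_r, and apply f in a `BIND`. For let z = t₁ in t₂, extend P with z and then with the value of t₂. Auxiliary variables are projected away.

For Sum_i t′ and Cat_i t′, join P with Num(?i), where ?i is fresh. The solutions remain distinct, so we can extend them with the value of t′. Then group by all variables of P. Each solution of P gives one group, with exactly one row for each i ∈ [n]. Apply `SUM`, or `GROUP_CONCAT` with the empty separator.

No step duplicates P. The copies of Num all have the same solutions. ∎

### A.2 Reachability

*Proof of Proposition 1.* First, properties that are first-order with <, + and × are definable without any regex. A relational atom holds if and only if D contains its token, which `CONTAINS` tests. Arithmetic and Boolean connectives are built in. The formula ∃i φ becomes (Sum_i IF(φ,1,0)) > 0.

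Directed reachability is NL-complete under first-order reductions on ordered structures [13]. So for each property in NL there are N = n^d and a first-order formula E(i,j) such that the property holds if and only if N−1 is reachable from 0 in the graph defined by E on [N]. Let

```
M = Cat_{i<N} "<{i},{i}>"
w = "0>"  (Cat_{t<N} M)  "<{N-1},"
e = "^(x"  (Cat_{i,j<N} IF(E(i,j), "|{i}>.*<{j},", ""))  ")*$"
```

We claim that `REGEX(w,e)` defines the property. The alternative `x` never matches.

Suppose that there is a match. It splits w into factors f₁,…,f_r with r ≥ 1. Each f_t starts with the numeral of some i_t followed by `>`, and ends with `<`, the numeral of some j_t and a comma, where E(i_t,j_t) holds. The two ends of w give i₁ = 0 and j_r = N−1. For t < r, the factor f_t ends in the middle of a marker for j_t, so i_{t+1} = j_t. We obtain a path from 0 to N−1.

Conversely, take a simple path 0 = v₀,…,v_r = N−1. For 0 < t < r, cut w in the middle of the marker for v_t in the t-th copy of M. This gives a match. Neither direction depends on the order of the concatenations.

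For a constant regex, put the edges in the text instead.

```
F = Cat_{i,j<N} IF(E(i,j), "={i},{j};", "")
w = "0>"  (Cat_{t<N} (F M))  "<{N-1},"
e = "^(([0-9]+)>.*=\2,([0-9]+);.*<\3,)*$"
```

An iteration reads a number i up to the next `>`, finds the token of an edge (i,j), and stops in the middle of a marker for j or at the end of w. The same two arguments apply. ∎

### A.3 Satisfiability

*Proof of Proposition 2.* If a function f has polynomially bounded natural values and the property f = v is definable, then f is the value of Sum_v IF(f = v, v, 0). We use this observation twice.

**NP.** By the Cook–Levin theorem, a property in NP reduces in logarithmic space to satisfiability of a 3-CNF formula. For a suitable N = n^d, pad this formula to have variables X₀,…,X_{N−1} and exactly N clauses of three literals each.

Give X_i the number 2i+1 and ¬X_i the number 2i+2. Let l1(c), l2(c), l3(c) be the numbers of the literals of clause c. These functions are computable in logarithmic space, so they are aggregate terms by Proposition 1. Let

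```
w = (Cat_{i<N} "a;")  (Cat_{c<N} "aaa;")
e = "^"  (Cat_{i<N} "(a?)(a?);")
         (Cat_{c<N} "\{l1(c)}\{l2(c)}\{l3(c)}a?a?;")  "$"
```

All 2N groups precede all back-references, so e is well formed. Groups capture only `a` or the empty string. Hence the semicolons align the pieces of e with those of w.

For each i, exactly one of the groups 2i+1 and 2i+2 captures `a`. The ways of matching the first N pieces thus correspond to the truth assignments. In a clause piece, the back-references consume one `a` per true literal, and `a?a?` consumes zero, one or two more. The total can be three if and only if some literal is true. So `REGEX(w,e)` holds exactly when the formula is satisfiable.

**Θ₂ᵖ.** We use the census argument of [12]. Let a polynomial-time machine ask fewer than N parallel queries to SAT. The property "the j-th query exists and is satisfiable" is in NP. By summing over j, the number c₀ of satisfiable queries is an aggregate term.

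Let A(c) state that there is a set of c satisfiable queries such that the machine accepts when exactly these are answered positively. This property is in NP. For c = c₀, the only possible set is the correct one. So the machine accepts if and only if ∃c (c = c₀ ∧ A(c)). This is definable, and `REPLACE` has not been used.

**P^NP.** By Krentel's theorem [17], every problem in P^NP reduces in polynomial time to the following one: is a given Boolean formula satisfiable, with its last variable true in its lexicographically greatest satisfying assignment?

Convert the formula to 3-CNF by introducing variables for its subformulas, and pad it as above. Order all new variables after the old ones. The greatest satisfying assignment then extends that of the original formula. Let X_t be the last old variable.

The number t and the functions l1, l2, l3 are computable in polynomial time, so they are aggregate terms by the NP case. Build w and e as before. By (S2), each variable piece first tries to capture `a` in its first group. Assignments are therefore tried in decreasing lexicographic order, and the selected match is the greatest satisfying assignment. Consider

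```
REPLACE(w, e, "${2t+1}") = "a"
```

The call is legal because e does not match the empty string. If there is no match, it returns w, which differs from `a`. Otherwise it returns the content of group 2t+1, which is `a` exactly when X_t is true. ∎

### A.4 Deterministic computations

*Proof of Lemma 3.* We adopt the order chosen by the execution as the intended one. Bind the following values in turn with let; pos abbreviates a term.

```
L      = Cat_{i<N} "<{i}>"
pos(i) = Sum_{j<N} IF(CONTAINS(STRBEFORE(L,"<{i}>"), "<{j}>"), 1, 0)
T      = Cat_{i,h<N} IF(h = pos(i), "={i}:{s(h)}!", "")
X      = REPLACE(L, ">", "#{T}>")
```

Since L is bound once, pos(i) is the position of i in L. The table T contains neither `\` nor `$`, so it is inserted literally. Thus X consists of the blocks `<{i}#{T}>`, in increasing order of pos(i). The required term is

```
REPLACE(X, "<([0-9]+)#[^>]*=\1:([^!]*)![^>]*>", "$2")
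```

A match starts at the beginning of a block, and group 1 captures its number i. The string `={i}:` occurs exactly once in T, so group 2 captures s(pos(i)). The match ends with the block. Hence the block at position h is replaced by s(h).

The last regex has four quantifiers, each applied to a single character class. Backtracking therefore explores polynomially many cases. ∎

*Proof of Proposition 3.* Encode the input by the bit tables of its relations, treating each distinguished element and each argument as a singleton relation. The j-th input bit is first-order with arithmetic, so it is definable without regexes (A.2).

Take a one-tape deterministic machine for the property. Choose N = n^d so that it halts in fewer than N steps within N cells. Write states into the tape symbols, and let halting configurations repeat. We may assume that the machine accepts if and only if cell 0 holds a fixed symbol acc at time N−1.

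The symbol of a cell at time t+1 is a fixed function δ of the three neighbouring symbols at time t, with a border symbol outside the tape. Add a symbol κ with δ(κ,β,κ) = β for all β, and extend δ arbitrarily to all triples. Identify the symbols with distinct words of one length ℓ over the letters `c` and `d`.

Let τ be the constant string that contains, for each triple (α,β,γ), a comma followed by αβγ δ(α,β,γ), and that ends with a semicolon. The text consists of N² copies of τ followed by acc.

The regex has one piece for each time t < N and cell j < N, in increasing order of tN+j. This piece is

```
[cd,]*,{α}{β}{γ}(....)[cd,]*;
```

with ℓ dots in the group, whose number is tN+j+1. For t = 0, we take α = γ = κ and let β be the initial symbol of cell j. For t > 0, we let α, β, γ be back-references to the groups of (t−1,j−1), (t−1,j) and (t−1,j+1), or the border symbol where there is no such cell. The pieces are preceded by `^`, and followed by a back-reference to the group of (N−1,0) and by `$`.

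Each piece is an aggregate term without regexes. Write `b` in place of each backslash, concatenate the pieces by Lemma 3, and restore the backslashes with one `REPLACE`.

The semicolons align the pieces with the copies of τ. A comma followed by a given αβγ occurs exactly once in τ. By induction on tN+j, each piece therefore matches in exactly one way, and its group captures the symbol of cell j at time t. So the regex matches if and only if the machine accepts.

Since there is only one way to reach a piece, the backtracking matcher enters it once. It tries boundedly many possibilities there, because τ is constant. Attempts at other starting positions fail at `^`. ∎

### A.5 Main theorems

*Proof of Theorem 1.* Suppose that q is in one of the three classes. By Proposition 1 or 2, the corresponding property of numbered graphs is definable. Extend Input with the defining term by Lemma 2, filter on its value, and project on ā (use `ASK` when k = 0). The outcome is q(G), whichever ρ the execution chooses. The query has no property path and satisfies the stated restrictions.

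Conversely, fix a SPARQL query expressing q. From a numbered graph, we construct in logarithmic space a renamed copy of the RDF graph, using the numbers as names. By genericity, it suffices to evaluate the query on this copy.

We may choose the execution. Keep rows in the order in which they are produced, and resolve ties and `SAMPLE` by this order. Fix the values of `RAND` and `NOW`. Derive fresh identifiers from the position of the call in the query and the current row numbers.

By induction on the query, every intermediate table has polynomially many rows, counted with multiplicity, and values of polynomial length. Joins, left joins, unions, differences, projections, duplicate elimination, grouping, sorting and slicing are computable in logarithmic space from their argument tables and the values of their expressions. Property paths additionally need reachability tests, which are in NL. An `EXISTS` pattern is evaluated independently for each row.

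Evaluation thus consists of a fixed number of stages. Each stage is a logarithmic-space transformation, or a polynomial number of independent function calls, aggregate calls or reachability tests. It remains to bound the cost of matching.

**Case 3.** Matching a plain regex is in NL, by guessing a path in its automaton [14]. Matching a constant regex is also in NL, since it suffices to store a fixed number of positions and counters for its groups and repetitions. Logarithmic-space computations with an NL oracle compose, and they decide only problems in NL because NL is closed under complement [13].

**Case 2.** Consider a parse tree of a match of e in w. By (S2), each instance of a repetition has at most one empty iteration. The nonempty iterations of a given repetition of e consume disjoint parts of w. So its body has at most |w| more instances than the repetition itself. It follows that every subexpression has at most 1 + |e||w| instances.

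The tree therefore has polynomial size, and it can be checked from left to right while recording captures. Hence `REGEX` is in NP. Evaluation takes polynomial time with a fixed number of rounds of parallel NP queries. A fixed number of rounds can be reduced to one [7], so q is in Θ₂ᵖ.

**Case 1.** A match is described by its sequence of choices, which has polynomial length by the preceding bound. Whether a given prefix of choices extends to a match is in NP. With an NP oracle, we find the leftmost starting position of a match, and then take at each choice the first option that can be completed. This is the match selected by (S2). `REPLACE` needs at most |w|+1 such searches, so q is in P^NP. ∎

*Proof of Theorem 2.* Build the query as above, using Proposition 3. Its tables have polynomial size, and every function call, including matching, takes polynomial time. ∎

### A.6 Entailment regimes

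*Proof of Corollary 1.* Let C contain the constants of the program. The closure is a ternary generic query in P, so Theorem 2 applies. The OWL 2 RL/RDF rules that range over lists can be written as finitely many Datalog rules with auxiliary predicates [26]. ∎

*Proof of Corollary 2.* Let C contain the reserved vocabulary, the constants of the query and, in the second case, the names in the terminology. Both queries are then generic.

In the first case, checking an answer takes a fixed number of entailment tests. Each is polynomial in the size of the ontology for the three profiles [25], so Theorem 2 applies. In the second case, the data complexity is in coNP [10], which is contained in Θ₂ᵖ. Theorem 1(2) applies. ∎

*Proof of Corollary 3.* Take the pattern ⟨A, rdfs:subClassOf, B⟩ for two fixed class names. Any subsumption test reduces to it in logarithmic space, by renaming and translating the ontology to RDF.

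Subsumption is P-hard for OWL 2 EL and RL [25], and EXPTIME-hard for ALC terminologies [27]. For OWL 2 DL it is hard for the complement of N2EXPTIME [16]. By the time hierarchy theorem it is then outside EXPTIME, which contains P^NP. Theorem 1 gives the three statements. ∎

*Proof of Corollary 4.* These patterns translate by induction into first-order logic with transitive closure: each star becomes a closure, and variables occurring under it become parameters. They are therefore generic queries in NL [13], and Theorem 1(3) applies. ∎
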